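# Exact Rates and Sharp Tolerances for Inexact Parallel Variable Distribution on Smooth Strongly Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Solodov's inexact parallel variable distribution (PVD) algorithm for minimizing a smooth strongly convex function with condition number $\kappa>1$ on $p\ge2$ processors. Each processor stops when the gradient norm of its subproblem is at most $\beta$ times the norm of its block of the current gradient. For gradient "forget-me-not" directions, linear convergence was known when $\beta<\kappa^{-1/2}$. We determine the exact worst-case convergence factor, over all dimensions and all synchronization steps that the algorithm permits, as a function of $\kappa$, $p$, $\beta$ and the accuracy of the directions. For gradient directions this factor has a closed form and is less than one exactly when $\beta<\sqrt{p/\kappa}$. At $\beta=0$ it is strictly smaller than the factor of steepest descent with exact line search. For the same directions, we show that the admissible tolerance depends on the synchronization. If the best computed point is selected, the critical tolerance has order $\kappa^{-1/4}+\sqrt{p/\kappa}$. If the selection penalizes the residuals strongly enough, every $\beta<1$ gives linear convergence, whatever $\kappa$ is. When $\kappa\ge4p-2$, no rule that selects one of the computed points can guarantee convergence at $\beta=1$.

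**Keywords:** parallel optimization, variable distribution, inexact subproblem solution, worst-case analysis, linear convergence

## 1. Introduction

This paper concerns the problem

$$\min_{x\in\Re^n} f(x),\tag{1}$$

where $f$ belongs to the class $\mathcal F(\theta,L)$ of strongly convex functions with modulus $\theta$ and $L$-Lipschitz gradient, $0<\theta<L$. Let $\bar x$ be the solution, $\bar f:=f(\bar x)$ and $\kappa:=L/\theta$.

In the PVD approach of Ferris and Mangasarian [4], the space is split into $p\ge2$ coordinate subspaces, $\Re^n=E_1\oplus\cdots\oplus E_p$, one for each processor. At iteration $i$, a unit vector $d_t^i\in E_t$ is chosen in every block. Processor $l$ may move freely in $E_l$, and along these "forget-me-not" directions in the other blocks. Its search space is therefore

$$S_l^i:=E_l+C^i,\qquad C^i:=\operatorname{span}\{d_1^i,\dots,d_p^i\}.$$

With $P_S$ denoting the orthogonal projection onto $S$, the inexact method of Solodov [14, Algorithm 2] takes the following form.

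**Algorithm 1 (Inexact PVD).** *Choose $x^0\in\Re^n$. While $\nabla f(x^i)\ne0$, perform the following steps.*

**(•) *Parallelization:*** *Each processor $l$ finds a point*

$$z_l^i\in x^i+S_l^i\quad\text{with}\quad e_l^i:=\|P_{S_l^i}\nabla f(z_l^i)\|\le\varepsilon_{i,l}.\tag{2}$$

**(•) *Synchronization:*** *Take any $x^{i+1}$ with*

$$f(x^{i+1})\le\min_l f(z_l^i).\tag{3}$$

The residual $e_l^i$ is the norm of the subproblem gradient used in [14], since the parametrization of $x^i+S_l^i$ given there is an isometry.

Put $\Delta_i:=f(x^i)-\bar f$. The main theorem of [14] treats the *gradient directions* $d_t^i=\nabla_tf(x^i)/\|\nabla_tf(x^i)\|$. (If a partial gradient vanishes, we allow any unit vector in that block.) It proves convergence when $\sum_i\max_l\varepsilon_{i,l}^2<\infty$. Under the relative tolerance rule

$$\varepsilon_{i,l}\le\beta\|\nabla_lf(x^i)\|,\qquad l=1,\dots,p,\tag{4}$$

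it obtains linear convergence from the estimate

$$\Delta_{i+1}\le\Big(1-\frac{1-\kappa\beta^2}{\kappa^2}\Big)\Delta_i,\qquad\beta<\kappa^{-1/2}.\tag{5}$$

Two improvements of (5) follow from known results. Polyak's gradient inequality [12], applied to the descent estimate in [14], gives the factor $1-1/\kappa+\beta^2$. When $\beta=0$, every processor does at least as well as an exact line search along the gradient. The theorem of de Klerk, Glineur and Taylor [2] then gives the Kantorovich factor

$$\Big(\frac{\kappa-1}{\kappa+1}\Big)^2.\tag{6}$$

That paper also treats perturbed search directions. More general decomposition frameworks are analyzed in [5, 6, 7, 11, 15], and worst-case analyses of coordinate methods appear in [1, 8]. To our knowledge, neither the exact rate of Algorithm 1 nor the largest admissible $\beta$ has been determined.

In Section 2 we answer both questions for all directions satisfying

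$$\operatorname{dist}(\nabla f(x^i),C^i)\le s\|\nabla f(x^i)\|,\tag{7}$$

where $s\in[0,1]$ is given. Gradient directions correspond to $s=0$, and the arbitrary directions of [4] to $s=1$. In Section 3 we show that specific synchronization rules admit tolerances of a larger order. For $s=0$ the critical tolerances are as follows.

| Synchronization | Critical value of $\beta$ | Sharpness |
|---|---|---|
| Any point satisfying (3) | $\sqrt{p/\kappa}$ | Exact |
| Best computed point | Order $\kappa^{-1/4}+\sqrt{p/\kappa}$ | Located within a factor 3, and a factor $1+o(1)$ as $p/\kappa\to0$ |
| Best computed point after a large enough residual penalty | Every $\beta<1$ is admissible | Optimal among selection rules if $\kappa\ge4p-2$ |

The residual test (2) is the only condition we place on the subproblem solver. This distinguishes our setting from those that require sufficient descent, such as [14, Section 3]. A relative residual of order $\kappa^{-1/4}$ also occurs in the subspace method of Kuruzov, Dorofeev and Gasnikov [9, Proposition 5.7]. There sufficient descent is assumed as well, and the residual bound serves to preserve acceleration.

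Our notation is as follows. Norms are Euclidean, $\nabla_lf:=P_{E_l}\nabla f$, $a_+:=\max\{a,0\}$ and $K:=\kappa-1$. We write

$$D(x,z):=f(x)-f(z)-\langle\nabla f(z),x-z\rangle.$$

A run that stops at $\bar x$ counts as convergent. Worst cases are taken over all dimensions and block sizes.

We shall use two known lemmas. The first collects standard inequalities [10, 12]. The second is the necessity part of the interpolation theorem of Taylor, Hendrickx and Glineur [16, Theorem 4], with its terms regrouped.

**Lemma 1.** *Let $f\in\mathcal F(\theta,L)$ and let $S$ be a subspace. For all $x,z$,*

$$\tfrac\theta2\|x-z\|^2\le D(x,z)\le\tfrac L2\|x-z\|^2,\qquad\|\nabla f(z)\|^2\le2L(f(z)-\bar f),$$

$$f(z)\le\min_{z+S}f+\frac1{2\theta}\|P_S\nabla f(z)\|^2.\tag{8}$$

**Lemma 2.** *Let $f\in\mathcal F(\theta,L)$. For all $x,z$, with $g=\nabla f(x)$ and $h=\nabla f(z)$,*

$$D(x,z)\ge\frac1{2L}\|g-h\|^2+\frac{L}{2K}\Big\|x-z-\frac{g-h}L\Big\|^2.$$

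## 2. PVD with arbitrary synchronization

The estimates (5) and (6) use only the fact that each $S_l^i$ contains the gradient. They ignore the full minimization that each processor performs in its own block. We account for it by comparing a PVD iteration with a proximal step.

The resulting factor is defined by a maximization in one variable. For $\omega\in(0,1]$, $s,r\in[0,1]$ and $\eta\ge0$, let

$$k(r):=\cos\big((\arccos s-\arccos r)_+\big),\qquad G(r):=1-\omega s^2+\frac{K\,(r-\omega s\,k(r))_+^2}{1+K\omega\,k(r)^2},$$

$$\rho(\omega,s,\eta):=\max_{0\le r\le1}\Big\{1-\frac{G(r)-\eta}{1+Kr^2}\Big\}.\tag{9}$$

The function $G$ is continuous, and $G(r)\ge G(0)=1-\omega s^2$. Hence $\rho\ge0$, and

$$\rho(\omega,s,\eta)<1\iff\eta<1-\omega s^2,\quad\text{in which case}\quad\rho(\omega,s,\eta)\le1-\frac{1-\omega s^2-\eta}{\kappa}.\tag{10}$$

Three lemmas prepare the proof. The first uses an averaging device familiar from subspace correction and randomized coordinate descent [11, 13, 15].

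**Lemma 3.** *Let $f\in\mathcal F(\theta,L)$, let $C$ be a subspace, and let $S_l=E_l+C$. For all $x,z$,*

$$\frac1p\sum_{l=1}^p\min_{x+S_l}f\le f(z)+\frac{(p-1)L}2\operatorname{dist}(z,x+C)^2.$$

**Proof:** Write $z=x+c+w$ with $c\in C$ and $w\perp C$. Put $w_l=P_{E_l}w$ and $u_l=x+c+pw_l\in x+S_l$. The vectors $u_l-z=pw_l-w$ sum to zero, and

$$\frac1p\sum_l\|pw_l-w\|^2=(p-1)\|w\|^2.$$

It remains to average the inequalities $f(u_l)\le f(z)+\langle\nabla f(z),u_l-z\rangle+\frac L2\|u_l-z\|^2$. □

The next lemma involves the points $x$, $z$ and $\bar x$. It starts from the same three interpolation inequalities as [2], but combines them differently.

**Lemma 4.** *Let $f\in\mathcal F(\theta,L)$ and $g=\nabla f(x)\ne0$. Define $r\in[0,1]$ by*

$$2L(f(x)-\bar f)=(1+Kr^2)\|g\|^2.\tag{11}$$

*There is a unit vector $v$ with $\langle g,v\rangle\ge r\|g\|$ such that, for every $z$ and $h=\nabla f(z)$,*

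$$2L\,D(x,z)\ge\|g-h\|^2+K\big(r\|g\|-\langle h,v\rangle_+\big)_+^2.\tag{12}$$

**Proof:** Lemma 1, with $S=\Re^n$, shows that $r$ is well defined. If $r=0$, take $v=g/\|g\|$ and apply Lemma 2.

Suppose $r>0$. By translation and scaling we may assume $\bar x=0$, $\bar f=0$ and $L=1$. For any point $u$, define

$$w(u):=\frac{u-\nabla f(u)}K,\qquad F(u):=\frac{2f(u)-\|\nabla f(u)\|^2}K.$$

Then $w(0)=0$, $F(0)=0$, and $F(x)=R^2$ with $R:=r\|g\|$. Expanding and applying Lemma 2, we obtain

$$\begin{aligned}T(u,u')&:=\frac{2D(u,u')-\|\nabla f(u)-\nabla f(u')\|^2}{K}\\&=F(u)-F(u')-2\langle\nabla f(u'),w(u)-w(u')\rangle\ \ge\ \|w(u)-w(u')\|^2.\end{aligned}\tag{13}$$

For the pair $(0,x)$, this gives

$$2\langle g,w(x)\rangle\ge R^2+\|w(x)\|^2\ge2R\|w(x)\|.$$

Since $R>0$, the first inequality forces $w(x)\ne0$. The vector $v:=w(x)/\|w(x)\|$ then satisfies $\langle g,v\rangle\ge R$.

Put $\xi:=\sqrt{T(x,z)}$ and $\nu:=\langle h,v\rangle_+$. For the pair $(x,z)$, (13) gives $\|w(x)\|\le\xi+\|w(z)\|$. Using (13) for the pair $(0,z)$ as well, we find

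$$\begin{aligned}R^2&=\xi^2+2\langle h,w(x)\rangle-T(0,z)\\&\le\xi^2+2\nu\xi+2\nu\|w(z)\|-\|w(z)\|^2\\&\le(\xi+\nu)^2.\end{aligned}$$

Thus $\xi\ge(R-\nu)_+$, which is (12). □

**Lemma 5.** *Let $f\in\mathcal F(\theta,L)$ and $g=\nabla f(x)\ne0$. Let $C$ be a subspace with $\operatorname{dist}(g,C)\le s\|g\|$. Define*

$$\varphi_\omega:=\min_z\Big\{f(z)+\frac{\omega L}{2(1-\omega)}\operatorname{dist}(z,x+C)^2\Big\}\quad(0<\omega<1),\qquad\varphi_1:=\min_{x+C}f.$$

*Then, for all $\omega\in(0,1]$ and $\eta\ge0$,*

$$\varphi_\omega-\bar f+\frac\eta{2L}\|g\|^2\le\rho(\omega,s,\eta)\,(f(x)-\bar f).$$

**Proof:** Let $z$ attain $\varphi_\omega$, and put $h=\nabla f(z)$. In both cases, optimality gives

$$h\perp C,\qquad P_{C^\perp}(x-z)=\frac{1-\omega}{\omega L}\,h.$$

Consequently,

$$2L(f(x)-\varphi_\omega)=2L\,D(x,z)+\Big(\frac1\omega-1\Big)\|h\|^2,\qquad\langle g,h\rangle\le s\|g\|\|h\|.$$

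Take $r$ and $v$ from Lemma 4, and write $k=k(r)$. If $h\ne0$, the angle between $h$ and $g$ is at least $\arccos s$. The angle between $g$ and $v$ is at most $\arccos r$. The triangle inequality for angles therefore gives $\langle h,v\rangle_+\le k\|h\|$, which also holds for $h=0$. With $t=\|h\|/\|g\|$, (12) now yields

$$\begin{aligned}\frac{2L(f(x)-\varphi_\omega)}{\|g\|^2}&\ge1-2st+\frac{t^2}\omega+K(r-kt)_+^2\\&=1-\omega s^2+\frac{u^2}\omega+K(a-ku)_+^2,\end{aligned}$$

where $u=t-\omega s$ and $a=r-\omega sk$. By the Cauchy–Schwarz inequality,

$$a_+^2\le\big(k|u|+(a-ku)_+\big)^2\le\Big(\omega k^2+\frac1K\Big)\Big(\frac{u^2}\omega+K(a-ku)_+^2\Big).$$

Hence $2L(f(x)-\varphi_\omega)\ge G(r)\|g\|^2$. Together with (11), this gives

$$\varphi_\omega-\bar f+\frac\eta{2L}\|g\|^2\le\Big(1-\frac{G(r)-\eta}{1+Kr^2}\Big)(f(x)-\bar f),$$

and (9) completes the proof. □

We can now prove the upper bound.

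**Theorem 1.** *Let $f\in\mathcal F(\theta,L)$, and let $\{x^i\}$ be generated by Algorithm 1 with directions satisfying* (7).

(a) *Suppose that* (4) *holds, or only that $\sum_l\varepsilon_{i,l}^2\le\beta^2\|\nabla f(x^i)\|^2$. Put*

$$\rho_*:=\rho\Big(1-\frac1p,\ s,\ \frac{\kappa\beta^2}p\Big).$$

*Then, for all $i$,*

$$\Delta_{i+1}\le\rho_*\Delta_i,\qquad\|x^i-\bar x\|\le(2\Delta_0/\theta)^{1/2}\rho_*^{\,i/2}.$$

*Moreover, $\rho_*<1$ if and only if*

$$\kappa\beta^2<p-(p-1)s^2.\tag{14}$$

(b) *If $s<1$ and $\min_l\varepsilon_{i,l}\to0$, then $x^i\to\bar x$.*

**Proof:** (a) Let $\omega=1-1/p$, so that $\omega/(1-\omega)=p-1$. Form $\varphi_\omega$ with $x=x^i$ and $C=C^i$. By (3), (8) and Lemma 3,

$$f(x^{i+1})\le\frac1p\sum_l\Big(\min_{x^i+S_l^i}f+\frac{\varepsilon_{i,l}^2}{2\theta}\Big)\le\varphi_\omega+\frac{\kappa\beta^2/p}{2L}\|\nabla f(x^i)\|^2.$$

Lemma 5 gives $\Delta_{i+1}\le\rho_*\Delta_i$. The remaining assertions follow from Lemma 1 and (10).

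(b) Apply (8) to the processor with the smallest tolerance. Since $C^i\subset S_l^i$, Lemma 5 with $\omega=1$ gives

$$\Delta_{i+1}\le\rho(1,s,0)\,\Delta_i+\frac1{2\theta}\min_l\varepsilon_{i,l}^2.$$

By (10), $\rho(1,s,0)<1$. Therefore $\Delta_i\to0$ and $x^i\to\bar x$. □

The factor $\rho_*$ cannot be reduced for any values of the parameters.

**Theorem 2.** *Fix $0<\theta<L$, $p\ge2$, $s\in[0,1]$, $\beta\ge0$ and an integer $J\ge1$. There exist $f\in\mathcal F(\theta,L)$ and a run of Algorithm 1, satisfying* (4) *and* (7), *such that*

$$\Delta_i=\rho_*^{\,i}\Delta_0>0,\qquad i=0,\dots,J.$$

*If $s=0$, or if* (14) *fails, a single quadratic on $\Re^{3p}$ gives this equality for all $i$. In particular, convergence can fail whenever* (14) *does.*

**Proof:** By scaling, assume $L=1$. Put $\omega=1-1/p$ and $\eta=\kappa\beta^2/p$. Let $r$ attain the maximum in (9), and write $k=k(r)$.

Let $E_l$ have the orthonormal basis $a_l,b_l,c_l$, and define the unit vectors

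$$a=\frac1{\sqrt p}\sum_la_l,\qquad b=\frac1{\sqrt p}\sum_lb_l,\qquad g=\sqrt{1-s^2}\,a+sb,\qquad v=\sqrt{1-k^2}\,a+kb.$$

By the definition of $k$, we have $\langle g,v\rangle=\max\{r,s\}$. For $y\in\operatorname{span}\{a_l,b_l:l\le p\}$ and $c\in\operatorname{span}\{c_l:l\le p\}$, set

$$f(y+c):=\min_{|\alpha|\le r}\Big\{\frac12\|y-K\alpha v\|^2+\frac K2\alpha^2\Big\}+\frac1{2\kappa}\|c\|^2.\tag{15}$$

This is a function of Huber type, as is common in worst-case analysis [3, 16]. The minimizing $\alpha(y)$ is the projection of $\langle y,v\rangle/\kappa$ onto $[-r,r]$, and

$$\nabla f(y+c)=y-K\alpha(y)v+c/\kappa.$$

In an orthonormal basis containing $v$ and the $c_l$, the function $f$ is separable and piecewise quadratic, with curvatures $1$ and $1/\kappa$. Hence $f\in\mathcal F(1/\kappa,1)$, with $\bar x=0$ and $\bar f=0$.

Take $x^0=g+Krv$. Since $\langle x^0,v\rangle\ge\kappa r$, we have $\alpha(x^0)=r$. Thus

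$$\nabla f(x^0)=g,\qquad2f(x^0)=1+Kr^2,\qquad\|\nabla_lf(x^0)\|=p^{-1/2}.$$

The directions $d_t^0=a_t$ satisfy (7), and $\operatorname{dist}(b,S_l^0)^2=\omega$. Interchanging the two minimizations and putting $u=r-\alpha$, we obtain

$$2\min_{x^0+S_l^0}f=\min_{0\le u\le2r}\big\{\omega(s+Kku)^2+K(r-u)^2\big\}=1+Kr^2-G(r).\tag{16}$$

The last minimum is attained at $u=(r-\omega sk)_+/(1+K\omega k^2)$.

Let processor $l$ return its exact minimizer plus $\kappa\beta p^{-1/2}c_l$. Its residual is $\beta p^{-1/2}$, which (4) permits, and

$$2f(z_l^0)=1+Kr^2-G(r)+\eta=2\rho_*f(x^0).$$

This proves equality for one iteration. The second identity in (16) holds for every $r\in[0,1]$ with $k=k(r)$, and its middle expression is positive at $r=1/2$. Hence $\rho_*>0$.

For $J$ iterations, use the function

$$\tilde f(y^0,\dots,y^J):=\sum_{j=0}^J\rho_*^{\,j}f(\rho_*^{-j/2}y^j),\qquad y^j\in\Re^{3p},$$

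which belongs to the same class. Give processor $l$ the $l$-th block of every copy. Let $x^i$ have the component $\rho_*^{i/2}x^0$ in copy $i$ and zeros elsewhere. The one-step construction, scaled and placed in copy $i$, gives admissible points with value $\rho_*^{i+1}f(x^0)=\tilde f(x^{i+1})$. Thus (3) holds.

If $f$ is quadratic, no copies are needed: by homogeneity, $x^i=\rho_*^{i/2}x^0$ is an admissible infinite run. If (14) fails, then $\eta\ge G(0)$, so $r=0$ attains (9) and (15) is quadratic. If $s=0$, we may delete the constraint $|\alpha|\le r$ from (15). This makes $f$ quadratic and changes neither $\alpha(x^0)$ nor the minimizer $u$ in (16). □

For gradient directions the maximization in (9) can be carried out explicitly.

**Corollary 1.** *Let $\omega\in(0,1]$, $M=1+\omega(\kappa-1)$, $N=1+\omega\kappa$ and $\eta_0=1-1/M$. Then*

$$\rho(\omega,0,\eta)=\begin{cases}1-\dfrac{\big(\sqrt M+\sqrt{\omega(\omega\kappa-\eta N)}\big)^2}{N^2},&0\le\eta<\eta_0,\\[2ex]\eta,&\eta\ge\eta_0.\end{cases}$$

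*In particular, $\rho(1,0,0)$ equals* (6). *For PVD with gradient directions and exact subproblem solutions,*

$$\rho_*=1-\frac1{\big(\sqrt{p+p(p-1)\kappa}-(p-1)\sqrt\kappa\big)^2}<\Big(\frac{\kappa-1}{\kappa+1}\Big)^2.\tag{17}$$

**Proof:** For $s=0$ we have $k(r)^2=1-r^2$. The substitution $y=1+Kr^2\in[1,\kappa]$ gives

$$\frac{G(r)-\eta}{1+Kr^2}=\Phi(y):=\frac Ay+\frac B{N-\omega y},\qquad A=\frac{\omega\kappa}N-\eta,\quad B=\frac MN.$$

The function $y^2\Phi'(y)=\omega By^2/(N-\omega y)^2-A$ is increasing. It equals $\eta-\eta_0$ at $y=1$ and is positive at $y=\kappa$.

If $\eta\ge\eta_0$, the minimum of $\Phi$ is therefore $\Phi(1)=1-\eta$. Otherwise $A>0$, and the minimum is the stationary value $(\sqrt{\omega A}+\sqrt B)^2/N$. This proves the first formula.

The equality in (17) follows from $M-\omega^2\kappa=(1-\omega)N$ with $\omega=1-1/p$. The strict inequality follows from

$$\Big((p-1)\sqrt\kappa+\frac{\kappa+1}{2\sqrt\kappa}\Big)^2=p+p(p-1)\kappa+\frac{(\kappa-1)^2}{4\kappa}.\qquad\square$$

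For fixed $p$ and large $\kappa$, the quantity $1-\rho_*$ in (17) is asymptotic to $(1+\sqrt{p/(p-1)})^2/\kappa$. The corresponding quantities are $4/\kappa$ for (6) and $1/\kappa^2$ for (5).

*Remark.* At $s=1$, condition (14) becomes $\beta<\kappa^{-1/2}$. The tolerance range of [14] is therefore the exact range for arbitrary directions. Gradient directions enlarge it by the factor $\sqrt p$.

*Remark.* For prescribed positive tolerances, the condition $\min_l\varepsilon_{i,l}\to0$ in Theorem 1(b) is necessary. Take $f=\frac\theta2\|\cdot\|^2$ with gradient directions. Then $x^i\in C^i$, so processor $l$ may return any vector in $E_l$ of norm $\varepsilon_{i,l}/\theta$. Selecting the best of these points gives $\|x^{i+1}\|=\min_l\varepsilon_{i,l}/\theta$.

## 3. PVD with synchronization by selection

The long runs in Theorem 2 use the freedom in (3) to move to a point that no processor has computed. In this section the next iterate must be one of the computed points.

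**Algorithm 2.** *Choose $x^0\in\Re^n$ and $\sigma\in[0,\infty]$. While $\nabla f(x^i)\ne0$, perform the following steps.*

**(•) *Parallelization:*** *Each processor $l$ finds $z_l^i$ satisfying* (2), *with tolerances obeying* (4).

**(•) *Synchronization:*** *Set $x^{i+1}=z_{l_i}^i$, where*

$$l_i\in\arg\min_l\big\{f(z_l^i)+\sigma(e_l^i)^2\big\}.$$

*If $\sigma=\infty$, take $l_i\in\arg\min_le_l^i$.*

For $\sigma=0$ this is the simplest instance of Algorithm 1, in which the best point is selected. For $\sigma>0$ the rule may violate (3), as does the different nonmonotone rule of [14, Section 3]. The penalty needs no additional evaluations, because the residuals are already computed for the stopping test.

The selected processor starts the next iteration with a partial gradient no larger than its last residual. Rule (4) then tightens its tolerance, and one accurate processor is enough to control the iteration. To express this, put

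$$\mu_i:=\min_l\|\nabla_lf(x^i)\|^2,\qquad\varphi^i:=\min_{x^i+C^i}f.$$

From (8), (4) and the inclusions $C^i,E_l\subset S_l^i$, we obtain

$$f(z_l^i)\le\varphi^i+\frac{(e_l^i)^2}{2\theta},\qquad\min_l(e_l^i)^2\le\beta^2\mu_i,\qquad\mu_{i+1}\le(e_{l_i}^i)^2.\tag{18}$$

Lemma 1 also gives $\mu_0\le2L\Delta_0/p$.

**Theorem 3.** *Let $f\in\mathcal F(\theta,L)$, and let $\{x^i\}$ be generated by Algorithm 2 with $\sigma=0$ and directions satisfying* (7). *If*

$$\delta:=\frac{1-s^2}\kappa-\frac{\beta^4}{1+(p-1)\beta^2}>0,$$

*then $\Delta_i\le(1+\kappa)(1-\delta/2)^i\Delta_0$ for all $i$.*

**Proof:** Since the best point is selected, (18) gives

$$\Delta_{i+1}\le\varphi^i-\bar f+\frac{\beta^2}{2\theta}\mu_i.$$

Each block other than $l_i$ contributes at least $\mu_i$ to $\|\nabla f(x^i)\|^2$. Hence

$$\mu_{i+1}\le\beta^2\|\nabla_{l_i}f(x^i)\|^2\le\beta^2\big(\|\nabla f(x^i)\|^2-(p-1)\mu_i\big).$$

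Define

$$q=1-\frac\delta2,\qquad\lambda=\frac{\beta^2}{2\theta(q+(p-1)\beta^2)},\qquad\eta=2L\lambda\beta^2.$$

Adding $\lambda$ times the second inequality to the first, and then applying Lemma 5, we obtain

$$\begin{aligned}\Delta_{i+1}+\lambda\mu_{i+1}&\le\varphi^i-\bar f+\frac\eta{2L}\|\nabla f(x^i)\|^2+q\lambda\mu_i\\&\le\rho(1,s,\eta)\,\Delta_i+q\lambda\mu_i.\end{aligned}$$

We show that $\rho(1,s,\eta)\le q$. Let $\gamma=\beta^4/(1+(p-1)\beta^2)$. Since $\gamma+\delta<1$, we have $\gamma<q$, and therefore

$$\frac\eta\kappa=\frac{\beta^4}{q+(p-1)\beta^2}\le\frac\gamma q=\gamma+\frac\gamma q\cdot\frac\delta2\le\gamma+\frac\delta2.$$

Thus $1-s^2-\eta\ge\kappa\delta/2$, and (10) gives the claim.

It follows that $\Delta_i+\lambda\mu_i\le q^i(\Delta_0+\lambda\mu_0)$. Finally, $\lambda\le1/(2\theta)$ implies $\lambda\mu_0\le\kappa\Delta_0$. □

For example, gradient directions and $\beta=(2\kappa)^{-1/4}$ give an $R$-linear factor of at most $1-1/(4\kappa)$, for every $p\ge2$.

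For $s=0$, the hypothesis of Theorem 3 is $\beta<\beta_0$, where

$$\beta_0^2:=\frac{p-1+\sqrt{(p-1)^2+4\kappa}}{2\kappa},\qquad\text{equivalently}\qquad\beta_0^{-2}(\beta_0^{-2}+p-1)=\kappa.$$

Let $\beta_*$ be the supremum of those $\beta$ for which Algorithm 2, with $\sigma=0$ and gradient directions, converges to $\bar x$ on every run and for every $f\in\mathcal F(\theta,L)$.

**Theorem 4.** *For all $\kappa>1$ and $p\ge2$,*

$$\beta_0\le\beta_*\le3\beta_0.$$

*If $\beta_0<1$, then also $\beta_*\le\beta_0/\sqrt{1-\beta_0^2}$. Hence $\beta_*$ has order $\kappa^{-1/4}+\sqrt{p/\kappa}$, and $\beta_*/\beta_0\to1$ as $p/\kappa\to0$.*

**Proof:** Theorem 3 gives $\beta_*\ge\beta_0$. For the upper bounds, scale so that $\theta=1$. We first show that the algorithm can cycle whenever some $\tau>1$ satisfies

$$\tau\ge\beta^{-2},\qquad\kappa\ge\tau+\frac{\tau(\tau+p-2)}{\beta^2(\tau-1)}.\tag{19}$$

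Let $E_l$ again have the orthonormal basis $a_l,b_l,c_l$. Put

$$\alpha_1=\sqrt{\tau-1},\qquad\alpha_2=\frac\tau{\beta\alpha_1},\qquad\alpha_l=\frac{\sqrt\tau}{\beta\alpha_1}\quad(l\ge3),$$

$$u=\sum_l\alpha_la_l,\qquad u'=\alpha_2b_1+\alpha_1b_2+\sum_{l\ge3}\alpha_lb_l,$$

$$f(x)=\tfrac12\big(\|x\|^2+\langle u,x\rangle^2+\langle u',x\rangle^2\big).$$

The vectors $u$ and $u'$ are orthogonal, and $\|u\|^2=\|u'\|^2\le\kappa-1$ by (19). Thus $f\in\mathcal F(1,\kappa)$.

Start at $x^0=a_1$, where $f=\tau/2$ and $\nabla f=a_1+\alpha_1u$. The gradient directions are $a_1,\dots,a_p$, so

$$x^0+S_l^0=\operatorname{span}\{a_1,\dots,a_p,b_l,c_l\}.$$

Rule (4) permits the tolerance $\beta\tau\ge\sqrt\tau$ for processor 1, the tolerance $\tau$ for processor 2, and $\sqrt\tau$ for the others.

Processor 2 may return $b_2$, whose residual is $\tau$. Every other processor may return $\sqrt\tau\,c_l$, whose residual is $\sqrt\tau$. All these points have value $\tau/2$, so we may select $x^1=b_2$. By symmetry, the next iteration may return to $a_1$, and the run cycles. For any larger $\beta$, the other processors can return slightly longer multiples of $c_l$. The resulting bounds therefore do not depend on how ties are broken.

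If $\beta_0<1$, then $\tau=\beta_0^{-2}$ and $\beta^{-2}=\tau-1$ satisfy (19). This proves $\beta_*\le\beta_0/\sqrt{1-\beta_0^2}$, which implies $\beta_*\le3\beta_0$ when $\beta_0^2\le1/2$.

Suppose finally that $\beta_0^2>1/2$, and take $\beta=3\beta_0$. Since $\beta_0^2\ge(p-1)/\kappa$, we have $\beta^2\ge9p/(2\kappa)$. If $\kappa\ge4$, then $\tau=2$ satisfies (19), because

$$2+\frac{2p}{\beta^2}\le2+\frac{4\kappa}9\le\kappa.$$

If $\kappa<4$, then $\beta^2>p$. In that case take $f=\frac12\|\cdot\|^2$ and a nonzero $x^0$ whose blocks have equal norms. Every processor may return $x^0$ itself, and the run stalls. □

*Remark.* A more elaborate synchronization can be less tolerant. Suppose $x^{i+1}$ minimizes $f$ on the affine hull of $x^i,z_1^i,\dots,z_p^i$, in the manner of [4]. Take $n=p$ and $f(x)=\frac12\langle x,Hx\rangle$, where $H$ has extreme eigenvalues $\theta,L$ with unit eigenvectors $v_\theta,v_L$. Put $x^0=\sqrt L\,v_\theta+\sqrt\theta\,v_L$, and choose the coordinates so that $Hx^0$ has equal entries. The point

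$$z=\frac{\langle x^0,Hx^0\rangle}{\|x^0\|^2}H^{-1}x^0$$

satisfies

$$\|Hz\|=\frac{2\sqrt\kappa}{\kappa+1}\|Hx^0\|,\qquad\langle Hx^0,z-x^0\rangle=0.$$

When $\beta\ge2\sqrt{p/\kappa}$, all processors may return $z$. The synchronization then returns $x^0$, and the method stalls.

A large enough residual penalty removes the condition number from the tolerance.

**Theorem 5.** *Let $f\in\mathcal F(\theta,L)$, and let $\{x^i\}$ be generated by Algorithm 2 with $\sigma>0$ and directions satisfying* (7) *with $s<1$. Put $\lambda=\sigma$ if $\sigma<\infty$, and let $\lambda\in(0,\infty)$ be arbitrary otherwise. Then*

$$\Delta_i\le\Big(1+\frac{2\lambda L}p\Big)q^i\Delta_0,\qquad q:=\max\{\rho(1,s,0),\,q_0\},\qquad q_0:=\beta^2\Big(1+\frac1{2\theta\lambda}\Big).$$

*In particular, convergence is $R$-linear for every $\beta<1$, provided that $\sigma>\beta^2/(2\theta(1-\beta^2))$.*

**Proof:** Let $t$ be an index with the smallest residual, taking $t=l_i$ when $\sigma=\infty$. By (18) and the selection rule,

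$$\begin{aligned}\Delta_{i+1}+\lambda\mu_{i+1}&\le f(z_{l_i}^i)-\bar f+\lambda(e_{l_i}^i)^2\\&\le f(z_t^i)-\bar f+\lambda(e_t^i)^2\\&\le\varphi^i-\bar f+q_0\lambda\mu_i.\end{aligned}\tag{20}$$

By Lemma 5, the last expression is at most $q(\Delta_i+\lambda\mu_i)$. The estimate follows by induction and the bound on $\mu_0$.

Finally, $\rho(1,s,0)<1$ by (10). The condition on $\sigma$ gives $q_0<1$, with $\lambda$ chosen large enough when $\sigma=\infty$. □

The choice $\sigma=\infty$ requires no knowledge of $\theta$ or $L$. With gradient directions, $\beta=1/2$, $\sigma=1/(2\theta)$ and $\kappa\ge6$, the factor $q$ equals the exact line search factor (6).

For large $\kappa$, no other selection rule can extend the range $\beta<1$.

**Theorem 6.** *Let $\kappa\ge4p-2$ and $\beta\ge1$, and use gradient directions. There exist a quadratic $f\in\mathcal F(\theta,L)$ and a starting point with the following property. For any rule that selects $x^{i+1}$ from $\{x^i,z_1^i,\dots,z_p^i\}$, the processors can satisfy* (2) *and* (4) *while $\Delta_i=\Delta_0>0$ for all $i$.*

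**Proof:** Scale so that $\theta=1$. Let $E_l$ have the orthonormal basis $a_l^{t,j}$, where $1\le t\le p$ and $j\in\{0,1\}$. Define

$$u^{t,j}=a_t^{t,j}+2\sum_{l\ne t}a_l^{t,j},\qquad f(x)=\frac12\|x\|^2+\frac12\sum_{t,j}\langle u^{t,j},x\rangle^2.$$

The vectors $u^{t,j}$ are mutually orthogonal and have squared norm $4p-3$. Hence $f\in\mathcal F(1,\kappa)$.

At each point $y^{t,j}:=a_t^{t,j}$ we have

$$f(y^{t,j})=1,\qquad\nabla f(y^{t,j})=2\sum_la_l^{t,j}.$$

If $x^i=y^{t,j}$, then (4) permits the tolerance $2$ for every processor. Also $x^i\in C^i=\operatorname{span}\{a_l^{t,j}:l\le p\}$, so $x^i+S_l^i=S_l^i$.

Processor $l$ may therefore return $y^{l,1-j}\in E_l$, since the projection of its gradient onto $S_l^i$ is $2a_l^{l,1-j}$. Starting from $y^{1,0}$, every possible selection stays among the points $y^{t,j}$. □

*Remark.* Inequality (20) does not use (7), so the tolerance result extends to other direction rules. If $x^i+C^i$ contains a point $u^i$, then $V_i:=\Delta_i+\lambda\mu_i$ satisfies

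$$V_{i+1}\le f(u^i)-\bar f+q_0V_i.$$

For instance, let $\{u^i\}$ be generated by Nesterov's method [10], for which $f(u^i)-\bar f=O((1-\kappa^{-1/2})^i)$. Take the normalized blocks of $u^i-x^i$ as directions. Then $\Delta_i=O(q^i)$ for every $q>\max\{q_0,1-\kappa^{-1/2}\}$. The acceleration here comes from the auxiliary sequence, and (20) shows that it is compatible with a tolerance independent of $\kappa$.

## 4. Concluding remarks

We have determined the exact worst-case factor of the inexact PVD algorithm of [14] on smooth strongly convex problems. For gradient directions and a fixed number of processors, the critical tolerance has order $\kappa^{-1/2}$ under arbitrary synchronization and order $\kappa^{-1/4}$ when the best point is selected. A large enough residual penalty admits every $\beta<1$.

These results count outer iterations and do not bound the work inside the subproblems. For best-point selection, Theorem 2 shows that $\rho_*$ is exact over one iteration only. We have not determined the exact asymptotic factor of that rule, or of affine hull synchronization.
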